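# DFAP: Directional Feedback Based Auction Pricing and the Regret–Variance Trade-off of Truthful Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how random the payments of a truthful pay-per-click auction must be if the auction is to learn quickly. With $K$ advertisers and $T$ rounds, the mechanism of Babaioff, Kleinberg and Slivkins reaches regret $R$ with payment variance of order $T^3/R$. They conjectured that this trade-off is optimal. We show that the optimal variance is $\tilde\Theta(KT^2/R)$ for $\sqrt{KT}\lesssim R\lesssim K^{1/3}T^{2/3}$, after which it drops to zero. Our mechanism writes the winner's unobserved price as a sum over ordered thresholds, explores them to a random depth, and corrects by inverse probabilities. The lower bound holds for every normalized ex-post truthful mechanism. For $K\ge3$, the two bounds also match for every higher moment.

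## 1 Introduction

A pay-per-click auction repeatedly chooses one advertisement to display. Each advertiser privately knows her value for a click, and the platform learns the click rates by experimenting. Choosing advertisements is therefore a multi-armed bandit problem. The platform must also set payments that make honest bidding optimal.

The payments are the harder part. The winner's truthful price depends on the click rate of her best rival, but a good bandit algorithm soon stops showing that rival. For this reason, deterministic truthful mechanisms face a $T^{2/3}$ regret barrier (Devanur and Kakade, 2009; Babaioff et al., 2014). Babaioff et al. (2015) reached $\tilde O(\sqrt T)$ regret by occasionally lowering a bid at random and paying a very large rebate. At that regret, the standard deviation of a payment is about $T^{5/4}$, which exceeds the value of all the clicks. In their Section 9, they ask for the best trade-off between payment variance and welfare loss, and they conjecture that theirs is optimal for bandit mechanisms.

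We answer this question with an estimator that has a parallel in ordinal regression. In the **directional feedback** model of Manwani et al. (2025), a learner sees only which side of its prediction the label lies on. Their algorithm writes the gradient as a sum over ordered thresholds. It samples a threshold from a distribution peaked at the greedy choice and divides by the sampling probability. An auction has a similar difficulty, since it learns that the correct price is below the winning bid without learning the price. Our contributions are the following.

- We give a mechanism, **DFAP**, that is truthful for every click realization and never charges more than the bid for a click.
- We show that DFAP has payment variance $O(KT^2\ln^3T/R)$ at regret $R$. This improves the previous trade-off by a factor of about $T/K$ and disproves the conjecture.
- We prove a lower bound of $\Omega(KT^2/R)$. It holds until $R$ is within logarithmic factors of $K^{1/3}T^{2/3}$.
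- We extend both bounds to all moments when $K\ge3$, and to mechanisms that must have much smaller regret on easy instances.

## 2 Related Work

### 2.1 Truthful Bandit Mechanisms

Babaioff et al. (2014) and Devanur and Kakade (2009) introduce the model and analyze deterministic mechanisms. Babaioff et al. (2015) convert any monotone allocation rule into a truthful mechanism by resampling bids, building on the sampled payments of Archer et al. (2004). They also design the monotone rule NewCB, from which we borrow designated rounds and nested confidence intervals. Wilkens and Sivan (2012) prove that bid resampling is optimal among reductions that must handle every monotone rule. Their result leaves the bandit question open.

Gatti et al. (2015) study several slots. A recent preprint (arXiv:2612.32604) gives a monotone allocation rule with regret $O(\sqrt{KT\log 2K})$ for adversarial clicks. A better allocation rule does not reduce the variance of bid resampling, as Appendix B shows. Kandasamy et al. (2023) show that learning VCG prices conflicts with low regret. The same conflict underlies our lower bound.

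### 2.2 Unbiased Estimation from Ordered Observations

We share the idea of sampling from an ordered sum with inverse weighting with Manwani et al. (2025). In our setting, exploring one threshold also reveals all earlier ones. The estimator therefore takes the randomized telescoping form of McLeish (2011) and Rhee and Glynn (2015). Our lower bound for higher moments uses the kink of the maximum function. Kinks are a known obstacle to unbiased estimation (Hirano and Porter, 2012).

## 3 Preliminaries

**Bandit Mechanism.** There are $K\ge2$ agents and $T\ge2$ rounds. The agents submit bids $b\in[0,1]^K$ once. A hidden click table $c\in\{0,1\}^{T\times K}$ records who would be clicked in each round. The mechanism draws a random seed. In round $t$, it shows an agent $A_t$ and observes only $c_{t,A_t}$. Agent $i$ receives $N_i$ clicks in total and pays $P_i$, which may depend on the bids, the seed and the observed clicks. We write $\bar N_i(b,c)$ and $\bar P_i(b,c)$ for the expectations over the seed, which we assume are finite.

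**Truthfulness.** A mechanism is *ex-post truthful* if, for every table and all other bids, an agent with value $v$ maximizes $v\bar N_i-\bar P_i$ by bidding $v$. It is *normalized* if $\bar P_i=0$ whenever $b_i=0$. By Myerson (1981) and Archer and Tardos (2001), these two properties imply

$$\bar P_i(b,c)=b_i\bar N_i(b,c)-\int_0^{b_i}\bar N_i\big((u,b_{-i}),c\big)\,du\ \in[0,T].\tag{1}$$

**Regret.** In an instance $(b,\mu)$, the entries $c_{t,j}$ are independent Bernoulli variables with means $\mu_j$. The regret is

$$T\max_j b_j\mu_j-\mathbb E\sum_i b_iN_i=\mathbb E\sum_t\Delta_{A_t},\qquad \Delta_i=\max_jb_j\mu_j-b_i\mu_i .$$

An instance is *separated* if $\Delta_i\ge1/4$ for all agents but one. A mechanism *meets the budgets* $(R,\rho)$ if its regret is at most $R$ on every instance and at most $\rho$ on every separated instance. The usual worst-case requirement is the case $\rho=R$.

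**Payment Dispersion.** For $p\ge1$, define

$$D_p=\sup_{b,\mu,i}\Big(\mathbb E\,\big|P_i-\bar P_i(b,c)\big|^p\Big)^{1/p}.$$

We call $D_2^2$ the *payment variance*. It is the variance caused by the seed, averaged over the clicks. This is the risk that ex-post truthfulness asks an agent to ignore, and it is zero for deterministic mechanisms. Our bounds are stated in terms of

$$\sigma=T\sqrt{K/\rho}.$$

We write $x_+=\max(x,0)$. The symbols $\tilde O$, $\tilde\Theta$ and $\lesssim$ hide powers of $\ln T$ and constants that depend only on $p$.

## 4 Directional Feedback and Price Uncertainty

We first describe an auction whose winners can be identified from observed clicks, although its prices cannot. Fix integers $n\ge1$ and $m\ge0$ and a number $\lambda>0$. Put

$$n_\ell=4^\ell n,\qquad w_\ell=\sqrt{\lambda/n_\ell}=2^{-\ell}w_0\qquad(0\le\ell\le m),$$

and assume that $w_0\le1$ and $Kn_m\le T/2$.

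The first $Kn_m$ rounds are assigned cyclically to *owners* $1,\dots,K$. Later rounds have no owner. Phase $0$ consists of the first $Kn_0$ rounds. For $1\le\ell\le m$, phase $\ell$ consists of rounds $Kn_{\ell-1}+1,\dots,Kn_\ell$. The remaining rounds form phase $m+1$.

Let $\hat\mu_{j,\ell}$ be the average of $c_{t,j}$ over the first $n_\ell$ rounds owned by $j$. Set $I_{j,-1}=[0,1]$. Let $I_{j,\ell}=[\alpha_{j,\ell},\beta_{j,\ell}]$ be the subinterval of $I_{j,\ell-1}$ of length $w_\ell$ whose midpoint is nearest to $\hat\mu_{j,\ell}$. These intervals are functions of the table alone, whether or not the mechanism observes them.

In a round $t$ of phase $r+1$, agent $j$ has weight

$$z_{t,j}=\begin{cases}\beta_{j,r}&\text{if $j$ owns round $t$},\\ \alpha_{j,r}&\text{otherwise.}\end{cases}$$

The *winner* $i$ maximizes $b_jz_{t,j}$. Ties go to the owner, and then to the smallest index. The winner's *critical price* is

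$$\theta_t=\frac{\max_{j\ne i}b_jz_{t,j}}{z_{t,i}}.$$

The outcome tells us that $\theta_t\le b_i$. However, a rival who stopped winning her own rounds has an unobserved weight, so $\theta_t$ is unknown. Coarser intervals give a sequence of thresholds:

$$\theta_t^{\ell}=\min\Big\{b_i,\ \frac{\max_{j\ne i}b_j\beta_{j,\ell}}{z_{t,i}}\Big\}\quad(0\le\ell<r),\qquad\theta_t^{r}=\theta_t .$$

If $z_{t,i}=0$, we set the price and all thresholds to zero.

**Lemma 1 (Order Preservation).** *For every table and all bids,*

$$b_i\ge\theta^0_t\ge\theta_t^1\ge\dots\ge\theta^r_t=\theta_t\ge0,\qquad z_{t,i}\,(\theta_t^\ell-\theta_t)\le w_\ell .$$

### 4.1 Exploration of the Thresholds

The threshold $\theta_t^\ell$ becomes known if every agent is shown in her own rounds through phase $\ell$. We draw a single depth $L\in\{0,\dots,m\}$, independently of the bids and clicks, with

$$\Pr(L\ge\ell)=4^{-\ell}\qquad(0\le\ell\le m).\tag{2}$$

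The distribution is peaked at the cheapest choice, $L=0$. Each further level is four times as long and four times less likely to be reached, and its squared width is four times smaller. Every level therefore contributes about equally to the regret and to the variance.

### 4.2 Unbiased Estimators of Prices

For a round $t$ of phase $r+1$ with $L\le r$, define

$$\tilde\theta_t=\theta^0_t-\sum_{\ell=1}^{r}\frac{\mathbb I[\ell\le L]}{\Pr(L\ge\ell\mid L\le r)}\big(\theta_t^{\ell-1}-\theta_t^{\ell}\big).\tag{3}$$

**Theorem 1.** *For every table and all bids, $\mathbb E[\tilde\theta_t\mid L\le r]=\theta_t$ and $\tilde\theta_t\le b_i$.*

A negative price is a rebate, as in Babaioff et al. (2015).

## 5 DFAP: Truthful Auctions Using Directional Feedback

**Algorithm 1 (DFAP)**

1. **Input:** bids $b$ and parameters $n,m,\lambda$.
2. Draw $L$ according to (2).
3. In every round of phases $0,\dots,L$, show the owner and charge nothing.
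4. In every later round $t$, show the winner. If she is clicked, charge her $\tilde\theta_t$.

**Theorem 2 (Truthfulness).** *DFAP can be run using only the clicks that it observes. It is ex-post truthful and normalized, and $P_i\le b_iN_i$ for every seed and table.*

**Regret and Dispersion Bounds for DFAP.** The parameter $n$ sets the cost of exploration, and $m$ sets the final accuracy of the allocation.

**Theorem 3.** *Let $p\ge1$ and $\lambda=4(p+1)\ln T$. Suppose that*

$$30\sqrt{\lambda KT}\le R\le T,\qquad 300\lambda K\ln T\le\rho\le R .$$

*Take $n=\lfloor\rho/(4K\ln T)\rfloor$ and the least $m\ge0$ with $w_m\le R/(10T)$. Then DFAP meets the budgets $(R,\rho)$. Put $\hat\sigma=\sigma\sqrt{8\lambda\ln T}$. If $\hat\sigma\le R/10$, then DFAP is deterministic. Otherwise,*

$$D_p\le36\,\hat\sigma\,(\ln T)^{1/p}\Big(\frac{20\hat\sigma}{R}\Big)^{(1-2/p)_+}.\tag{4}$$

For $p=2$, the payment variance is $O(KT^2\ln^3T/\rho)$.

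### 5.1 Click Clipping

Bound (4) averages over the clicks. If the platform may leave the slot empty, we can make it hold on every table.

A *block* is the set of rounds with a common owner in one of the phases $1,\dots,m$. Phase $m+1$ is also a block. The weights, the winner and the price are constant on each block. Call a table *regular* if

$$\sum_{t\in S}c_{t,j}\le|S|\,(\beta_{j,r}+w_r)\tag{5}$$

for every agent $j$, every $r$, and every block $S$ of phase $r+1$.

*Clipped DFAP* uses the integer part of the right side of (5) as a quota. Once the displayed agent has received her quota of clicks, it leaves the slot empty for the rest of the block and records no clicks in those rounds.

**Proposition 1.** *Clipped DFAP satisfies Theorems 2 and 3. When $\hat\sigma>R/10$, the following also holds for all $b,c,i$ and every $q\in[1,\infty]$. The $L^q$ norm of $P_i-\bar P_i(b,c)$ over the seed is at most $36\,\hat\sigma(\ln T)^{1/q}(20\hat\sigma/R)^{(1-2/q)_+}$.*

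## 6 Lower Bound

The next theorem makes no assumption about how the mechanism explores. It also covers mechanisms that leave slots empty.

**Theorem 4.** *Suppose that a normalized ex-post truthful mechanism meets the budgets $(R,\rho)$, where $K\le\rho\le R\le T$. Put $B=2R\,(3+\ln(T/R))$ and assume that $\sigma\ge512B$. Then $D_p\ge\sigma/256$ for every $p\ge1$. If $K\ge3$, then*

$$D_p\ge\frac{\sigma}{256}\Big(\frac{\sigma}{512B}\Big)^{(1-2/p)_+}.$$

For $K\ge3$, in the common range of Theorems 3 and 4, the optimal dispersion is therefore

$$\tilde\Theta\big(\sigma\,(\sigma/R)^{(1-2/p)_+}\big).$$

Its growth for $p>2$ shows that rare, large corrections to the price cannot be avoided. Taking $p=2$ and $\rho=R$ in the two theorems answers the original question.

**Corollary 1.** *Let $V^*(R)$ be the infimum of the payment variance over normalized ex-post truthful mechanisms with worst-case regret at most $R$. There is a universal constant $C$ with the following property. For all $K\ge2$ and $C\max\{\sqrt{KT\ln T},\,K\ln^2T\}\le R\le T$,*

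$$\frac{KT^2}{CR}\le V^*(R)\le\frac{CKT^2\ln^3T}{R}\qquad\text{if }R\le\frac1C\Big(\frac{KT^2}{\ln^2T}\Big)^{1/3},$$

*and $V^*(R)=0$ if $R\ge C\,(KT^2\ln^2T)^{1/3}$.*

## 7 Comparison with Baselines

The table omits logarithmic factors.

| Mechanism | Regret $R$ | Payment variance |
|---|---|---|
| Explore, then commit (Babaioff et al., 2014) | $R\ge K^{1/3}T^{2/3}$ | $0$ |
| Bid resampling (Babaioff et al., 2015) | $R\ge\sqrt{KT}$ | $T^3/R$ |
| DFAP | $R\ge\sqrt{KT}$ | at most $KT^2/R$ |
| Any normalized ex-post truthful mechanism | $R\le K^{1/3}T^{2/3}$ | at least $KT^2/R$ |

For fixed $K$ and near-optimal regret, the standard deviation falls from about $T^{5/4}$ to about $T^{3/4}$, and this exponent is optimal.

The conjecture also fails if the randomness of the clicks is counted in the variance. By (1), this adds at most $T^2/4$, which is $o(T^3/R)$ whenever $R=o(T)$.

## 8 Conclusion

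We estimated the critical price of a bandit auction by a randomized telescoping sum over ordered thresholds. This gives the optimal trade-off between regret and payment variance, up to logarithmic factors. Below the deterministic barrier, the product of the two is about $KT^2$. The exact logarithmic factors remain open, as do the higher moments for two agents and the trade-off when regret is measured against adversarial clicks.

## References

- A. Archer, C. Papadimitriou, K. Talwar and É. Tardos. An approximate truthful mechanism for combinatorial auctions with single parameter agents. *Internet Mathematics*, 2004.
- A. Archer and É. Tardos. Truthful mechanisms for one-parameter agents. *FOCS*, 2001.
- M. Babaioff, R. Kleinberg and A. Slivkins. Multi-parameter mechanisms with implicit payment computation. *EC*, 2013. arXiv:1302.4138.
- M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. *Journal of the ACM*, 2015. arXiv:1004.3630.
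- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. *SIAM Journal on Computing*, 2014. arXiv:0812.2291.
- N. Devanur and S. Kakade. The price of truthfulness for pay-per-click auctions. *EC*, 2009.
- N. Gatti, A. Lazaric, M. Rocco and F. Trovò. Truthful learning mechanisms for multi-slot sponsored search auctions with externalities. *Artificial Intelligence*, 2015.
- K. Hirano and J. Porter. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.
- K. Kandasamy, J. Gonzalez, M. Jordan and I. Stoica. VCG mechanism design with unknown agent values under stochastic bandit feedback. *JMLR*, 2023.
- N. Manwani, M. Elamparithy and T. Taneja. DFORD: Directional feedback based online ordinal regression learning. arXiv:2512.19550, 2025.
- D. McLeish. A general method for debiasing a Monte Carlo estimator. *Monte Carlo Methods and Applications*, 2011.
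- R. Myerson. Optimal auction design. *Mathematics of Operations Research*, 1981.
- C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.
- C. Wilkens and B. Sivan. Single-call mechanisms. *EC*, 2012.
- *Optimal ex-post monotone allocation in adversarial multi-armed bandits.* arXiv:2612.32604, 2026.

## Appendix A: Missing Proofs

### A.1 Proof of Lemma 1

The case $z_{t,i}=0$ is immediate. Otherwise, $0\le\theta_t\le b_i$ because $i$ wins. The intervals are nested, so $\beta_{j,\ell}$ is nonincreasing in $\ell$. Also, $z_{t,j}\in I_{j,r}\subseteq I_{j,\ell}$ gives $0\le\beta_{j,\ell}-z_{t,j}\le w_\ell$. Since bids lie in $[0,1]$,

$$0\le\max_{j\ne i}b_j\beta_{j,\ell}-\max_{j\ne i}b_jz_{t,j}\le w_\ell .$$

Dividing by $z_{t,i}$ and truncating at $b_i\ge\theta_t$ proves both claims. $\square$

### A.2 Proof of Theorem 1

Given $L\le r$, each indicator in (3) has expectation equal to its denominator. The expectation therefore telescopes to $\theta^r_t=\theta_t$. Every subtracted term is nonnegative by Lemma 1, so $\tilde\theta_t\le\theta_t^0\le b_i$. $\square$

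### A.3 Proof of Theorem 2

**Observed clicks suffice.** Let $\Gamma_\ell=\max_jb_j\alpha_{j,\ell}$, and call $j$ *alive at level $\ell$* if $b_j\beta_{j,\ell}\ge\Gamma_\ell$. Every agent attaining $\Gamma_\ell$ is alive. In phase $\ell+1$, the owner of a round wins exactly when she is alive at level $\ell$. If she is not alive, or if there is no owner, the first agent attaining $\Gamma_\ell$ wins. Since $\Gamma_\ell$ is nondecreasing and $\beta_{j,\ell}$ is nonincreasing, the alive sets shrink with $\ell$.

We claim that after phase $\ell\le m$ the mechanism knows the agents alive at level $\ell$ and their intervals. This is clear for $\ell=0$. An agent alive at level $\ell-1$ is shown in all her rounds through phase $\ell$, whatever the value of $L$. Her interval $I_{j,\ell}$ is therefore known. Any other agent satisfies

$$b_j\alpha_{j,\ell}\le b_j\beta_{j,\ell}\le b_j\beta_{j,\ell-1}<\Gamma_{\ell-1}\le\Gamma_\ell .$$

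Such an agent is not alive and does not attain $\Gamma_\ell$. Thus the known intervals determine $\Gamma_\ell$ and the new alive set, which proves the claim.

It follows that the winner and her weight are always known. Apart from these and the bids, (3) uses only intervals of level at most $L$. Step 3 of the algorithm reveals those intervals for all agents.

**Incentives.** Fix the table, an agent $i$ with value $v$, and the other bids. Her utility from Step 3 does not depend on her bid. By Theorem 1, her expected utility from Step 4 in a round $t$ of phase $r+1$ is

$$\Pr(L\le r)\;c_{t,i}\;\mathbb I[i\text{ wins round }t]\;(v-\theta_t).$$

The weights do not depend on any bid. If $z_{t,i}=0$, this expression does not depend on $b_i$. Otherwise, she wins when $b_i$ exceeds $\max_{j\ne i}b_jz_{t,j}/z_{t,i}$ and loses when $b_i$ is below it. When she wins, $\theta_t$ equals this number. Hence $b_i=v$ maximizes every term.

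If $b_i=0$, all her thresholds vanish by Lemma 1, so she pays zero. Finally, $\tilde\theta_t\le b_i$ gives $P_i\le b_iN_i$. $\square$

### A.4 Proof of Theorem 3

We use three propositions, all under the hypotheses of Theorem 3.

**Proposition 2.** *We have $w_0<1/8$, $Tw_0\le\hat\sigma$, $Kn_m\le T/2$ and $m+1\le\ln T$. If $m\ge1$, then also $Kn\le Tw_m$ and $2^m\le20\hat\sigma/R$.*

**Proof.** The hypotheses give $T\ge900\lambda K$, so $\ln T\ge5$ and $Kn\le R/20$. They also give $n\ge75\lambda-1>64\lambda$ and $n\ge\rho/(8K\ln T)$. This proves the first two claims.

If $m=0$, then $Kn_m\le T/20$. If $m\ge1$, minimality gives $w_m>R/(20T)$. Hence $Kn\le Tw_m$, $\ 2^m=w_0/w_m\le20\hat\sigma/R$, and

$$Kn_m=\frac{K\lambda}{w_m^2}\le\frac{400K\lambda T^2}{R^2}\le\frac T2 .$$

In both cases $4^{m+1}\le T$, so $m+1\le\ln T$. $\square$

**Proposition 3.** *There is an event $G$, depending only on the table, with $\Pr(G^c)\le T^{-2p}$. On $G$, the table is regular and $\mu_j\in I_{j,\ell}$ for all $j,\ell$.*

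**Proof.** Let $G$ be the event that

$$|\hat\mu_{j,\ell}-\mu_j|\le w_\ell/2\qquad\text{and}\qquad\sum_{t\in S}c_{t,j}\le|S|(\mu_j+w_r)$$

for all $j,\ell,r$ and all blocks $S$ of phase $r+1$. Such a block has at least $n_r$ rounds. By Hoeffding's inequality, each condition of the first kind fails with probability at most $2e^{-\lambda/2}$. Each condition of the second kind fails with probability at most $e^{-2\lambda}$. There are at most $T/2$ and $T^2$ such conditions, respectively. Therefore

$$\Pr(G^c)\le T^{-2p-1}+T^{-8p-6}\le T^{-2p}.$$

Work on $G$ and assume inductively that $\mu_j\in I_{j,\ell-1}$. The midpoint of $I_{j,\ell}$ is the projection of $\hat\mu_{j,\ell}$ onto the interval of admissible midpoints. The interval $[\mu_j-w_\ell/2,\ \mu_j+w_\ell/2]$ contains $\hat\mu_{j,\ell}$ and at least one admissible midpoint. It therefore contains the projection, so $\mu_j\in I_{j,\ell}$. Regularity now follows from $\mu_j\le\beta_{j,r}$. $\square$

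Let $P_i^\circ$ be the sum of $c_{t,i}\theta_t$ over all rounds after phase $0$ whose winner is $i$. This quantity depends only on $(b,c)$.

**Proposition 4.** *Let $m\ge1$. For every table and seed, $|P_i-P_i^\circ|\le T^2$. If the table is regular, then $|P_i-P_i^\circ|\le17\,Tw_0\,2^L$.*

**Proof.** Consider a block $S$ of phase $r+1>L$ that $i$ wins. For $t\in S$, put $e_\ell=\theta_t^\ell-\theta_t\in[0,1]$. For $\ell\le r$,

$$\Pr(L\ge\ell\mid L\le r)\ge\Pr(L=\ell)\ge\tfrac34\,4^{-\ell}.$$

The differences in (3) are nonnegative and sum to $e_0$. Hence $|\tilde\theta_t-\theta_t|\le\frac43\,4^m\le T$. A round of Step 3 contributes at most $1$ to $|P_i-P_i^\circ|$. This proves the first claim.

For the second claim, Lemma 1 gives

$$(\beta_{i,r}+w_r)\,e_\ell\le(z_{t,i}+2w_r)\,e_\ell\le3w_\ell .$$

By (3), $|\tilde\theta_t-\theta_t|\le e_0+\frac43\sum_{\ell=1}^L4^\ell e_{\ell-1}$. Combining these bounds with (5),

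$$\sum_{t\in S}c_{t,i}\,|\tilde\theta_t-\theta_t|\le|S|\Big(3w_0+4\sum_{\ell=1}^L4^\ell w_{\ell-1}\Big)\le16\,|S|\,w_0\,2^L .$$

These blocks contribute at most $16Tw_02^L$ in total. The rounds of Step 3 contribute at most

$$Kn\,4^L\le Tw_m\,2^m\,2^L=Tw_0\,2^L.\qquad\square$$

**Proof of Theorem 3.** The expected number of rounds in Step 3 is

$$\mathbb E[Kn\,4^L]\le Kn(m+1)\le\rho/4 .$$

On $G$, every weight in phase $r+1$ is within $w_r$ of the corresponding mean. The winner therefore has $\Delta_i\le2w_r$. Since $n_rw_r=2^{r-m}n_mw_m$, the sum of the gaps in Step 4 on $G$ is at most

$$\sum_{r=0}^{m-1}3Kn_r\cdot2w_r+2Tw_m\le6Kn_mw_m+2Tw_m\le5Tw_m\le R/2 .$$

On a separated instance this sum of gaps is zero, because $2w_0<1/4$. The event $G^c$ adds at most $1$ to the regret. The regret is thus at most $R/2+\rho/4+1$ in general, and at most $\rho/4+1$ on separated instances. Both budgets are met with slack at least $1$.

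If $\hat\sigma\le R/10$, then $w_0\le R/(10T)$ and $m=0$. Whenever $m=0$, the mechanism is deterministic and $D_p=0$.

Now let $m\ge1$. Since $\bar P_i-P_i^\circ=\mathbb E[P_i-P_i^\circ\mid c]$, Jensen's inequality gives $\|P_i-\bar P_i\|_p\le2\|P_i-P_i^\circ\|_p$. Moreover,

$$\mathbb E\,2^{pL}\le\sum_{\ell=0}^m2^{(p-2)\ell}\le(m+1)\,2^{m(p-2)_+}.\tag{6}$$

Splitting into $G$ and $G^c$ and applying Propositions 3 and 4,

$$\|P_i-\bar P_i\|_p\le34\,Tw_0\,(m+1)^{1/p}\,2^{m(1-2/p)_+}+2 .$$

Proposition 2 and $\hat\sigma>R/10\ge1$ now give (4). $\square$

### A.5 Proof of Proposition 1

Construct a table $c'$ phase by phase, leaving phase $0$ unchanged. In each block, delete every click of an agent beyond her quota, where quotas are computed from the earlier phases of $c'$. The table $c'$ is regular, and it depends on neither the bids nor the seed.

DFAP shows a single agent throughout a block, and it knows her current interval by Appendix A.3. It therefore knows her quota and when she reaches it. Clipped DFAP on $c$ produces exactly the clicks and payments of DFAP on $c'$, so Theorem 2 carries over.

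On $G$ we have $c'=c$. Clipping thus adds at most $T\Pr(G^c)\le1$ to the regret, which the slack absorbs.

If $m=0$, the mechanism is still deterministic. If $m\ge1$, Proposition 4 applies to $c'$ and bounds the $L^q$ norm over the seed by $34Tw_0\|2^L\|_q$. Apply Proposition 2 together with (6), or with $L\le m$ when $q=\infty$. Taking $q=p$ and averaging over tables also gives (4). $\square$

### A.6 Proof of Theorem 4

The first step shows that low regret nearly determines the mean payment as a function of the table.

**Proposition 5.** *Let all bids equal $1$, let $\mu_1=1$, and let $\theta=\max_{j\ge2}\mu_j\le3/4$. Then $\mathbb E\,|\bar P_1-\theta T|\le B$.*

**Proof.** Write $\bar N(u)\in[0,T]$ for $\bar N_1$ when agent 1 changes her bid to $u$. She is clicked whenever she is shown. If $u<\theta$, every round given to her costs $\theta-u$ in regret. If $u>\theta$, every other round costs at least $u-\theta$. Hence

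$$\mathbb E\,\bar N(u)\le\frac R{\theta-u}\quad(u<\theta),\qquad\mathbb E\,[T-\bar N(u)]\le\frac R{u-\theta}\quad(u>\theta).$$

By (1), for every table,

$$\bar P_1-\theta T=-(T-\bar N(1))-\int_0^\theta\bar N(u)\,du+\int_\theta^1(T-\bar N(u))\,du .$$

Therefore $\mathbb E|\bar P_1-\theta T|\le4R+2\int_0^1\min\{T,R/x\}\,dx=B$. $\square$

**Three instances.** Let all bids equal $1$. Instance $0$ has $\mu=(1,\frac12,\dots,\frac12)$ and is separated. Each round given to a rival of agent 1 costs $1/2$. Hence some agent $j\ge2$ is shown a number of times $\tau$ with

$$\mathbb E_0\tau\le\frac{2\rho}{K-1}\le\frac{4\rho}K .$$

Instances $+$ and $-$ change $\mu_j$ to $\frac12+\delta$ and $\frac12-\delta$. We will use two values of $\delta$:

$$\delta_0=\frac{32B}T,\qquad\delta_1=\frac{\sigma}{16T}.$$

The hypotheses give $\delta_0\le\delta_1\le1/16$ and $\delta_1^2\,\mathbb E_0\tau\le1/64$.

The payment is a function of the transcript, which consists of the seed and the observed clicks. The likelihood ratios of the transcript with respect to instance $0$ are

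$$Z_\pm=\prod_{t:A_t=j}\big(1\pm2\delta(2c_{t,j}-1)\big).$$

For $x\in\{-,0,+\}$, let $\theta_x$ be the largest mean among agents $2,\dots,K$, and put $f_x=T(\theta_x-\frac12)$. Then $|f_x|\le T\delta$.

For $M\ge0$, let $X$ be $P_1-T/2$ clipped to $[-M-T\delta,\ M+T\delta]$. The amount removed by clipping is at most

$$(|P_1-\bar P_1|-M)_++|\bar P_1-\theta_xT| .$$

Since $\mathbb E_xP_1=\mathbb E_x\bar P_1$, two applications of Proposition 5 give

$$|\mathbb E_xX-f_x|\le2B+\mathbb E_x\big(|P_1-\bar P_1|-M\big)_+ .\tag{7}$$

**First difference.** Take $\delta=\delta_1$ and $M=0$. By the chain rule, the relative entropy of the transcript under instance $0$ with respect to instance $+$ is

$$-\tfrac12\ln(1-4\delta^2)\,\mathbb E_0\tau\le4\delta^2\,\mathbb E_0\tau\le\tfrac1{16}.$$

Pinsker's inequality gives $\mathbb E_0|Z_+-1|\le1/2$, so $\mathbb E_+X-\mathbb E_0X\le T\delta/2$. Since $f_+-f_0=T\delta$, inequality (7) yields

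$$T\delta\le4B+2D_1+T\delta/2 .$$

As $4B\le T\delta/8$, we obtain $D_p\ge D_1\ge3T\delta_1/16\ge\sigma/256$.

**Second difference.** Let $K\ge3$ and $p>2$. Another rival still has mean $1/2$, so $f_-=f_0=0$ and $f_+=T\delta$. Since $Z_+Z_-=(1-4\delta^2)^\tau$,

$$Z_++Z_-\ge2\sqrt{Z_+Z_-}\ge2(1-4\delta^2)^\tau\ge2-8\delta^2\tau .$$

The variable $Z_++Z_--2$ has mean zero under instance $0$. Its mean absolute value is therefore twice the mean of its negative part, and

$$\mathbb E_0|Z_++Z_--2|\le16\,\delta^2\,\mathbb E_0\tau\le\frac{\delta^2}{4\delta_1^2}.$$

Take $\delta=\delta_0$. Put $\kappa=\delta_1/\delta_0=\sigma/(512B)\ge1$ and $M=T\delta_0\kappa^2$. Then $|X|\le2M$, so

$$\mathbb E_+X+\mathbb E_-X-2\,\mathbb E_0X\le\frac{2M}{4\kappa^2}=\frac{T\delta_0}2 .$$

Apply (7), using $(y-M)_+\le y^p/M^{p-1}$ for $y\ge0$. This gives

$$T\delta_0\le8B+\frac{4D_p^p}{M^{p-1}}+\frac{T\delta_0}2 .$$

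Since $8B=T\delta_0/4$,

$$D_p^p\ge\frac{T\delta_0\,M^{p-1}}{16}=\frac{(T\delta_1)^p\,\kappa^{p-2}}{16}.$$

Taking $p$-th roots gives $D_p\ge(\sigma/256)\,\kappa^{1-2/p}$. $\square$

## Appendix B: Baseline Mechanisms

### B.1 Explore, Then Commit

This mechanism shows the agents in turn for a fixed number of rounds. It then sells the remaining rounds in one second-price auction weighted by the estimated click rates. DFAP has this form when $m=0$.

### B.2 Bid Resampling

We use the description in Babaioff et al. (2013, Mechanism 1), with parameter $\gamma\le1/2$. Independently with probability $\gamma$, each bid is multiplied by $U^{1/(1-\gamma)}$, where $U$ is uniform on $[0,1]$. A monotone rule is run on the modified bids. Agent $i$ pays $b_iN_i(1-1/\gamma)$ if her bid was resampled, and $b_iN_i$ otherwise. This adds $O(\gamma T)$ to the regret and has payment variance $O(T^2/\gamma)$.

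These orders cannot be improved by changing the rule. Take any ex-post monotone rule with worst-case regret at most $T/8$, and consider instance $0$ of Appendix A.6.

With probability at least $\gamma/8$, agent 1's bid falls to at most $1/4$ while agent 2's bid is unchanged. The rule then shows agent 1 at most $T/2$ times in expectation. The regret $R$ of the mechanism is therefore at least $\gamma T/32$.

With probability at least $\gamma/8$, agent 1's bid is resampled to at least $3/4$. She then receives at least $T/2$ clicks in expectation and pays at most $-N_1/(2\gamma)$. Since $\bar P_1\ge0$,

$$D_2^2\ge\frac\gamma8\Big(\frac T{4\gamma}\Big)^2=\frac{T^2}{128\gamma}\ge\frac{T^3}{4096\,R}.$$
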